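# An Elementary Derivation of the Performance of Linear Denoisers in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear denoiser obtained by adding synthetic Gaussian noise to $n$ Gaussian samples in $\mathbb R^d$ and regressing the clean samples on the noisy ones. Ghane, Akhtiamov and Hassibi computed its generalization error for $n/d\to\kappa>1$ by applying the Convex Gaussian Min-Max Theorem twice. We give short proofs of both of their theorems that involve no min-max problem. For one training noise covariance, conditioning on the noisy samples gives the exact mean error, and a necessary and sufficient condition for concentration. For several training covariances, the formula follows by integrating the normal equations by parts. The second proof uses two nondegeneracy conditions, and we show that the statement becomes false if either is removed.

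## 1 Introduction and Related Works

The best linear estimate of a signal in additive noise is given by the Wiener filter, which depends on the covariance of the signal. When only samples are available, one can corrupt them with artificial noise and fit a map that undoes the corruption. Diffusion models are trained in this way, at several noise levels at once.

Ghane, Akhtiamov and Hassibi (2026), cited below as GAH, analyzed the linear version of this procedure when the sample size is proportional to the dimension. The model and the limiting formulas in the present paper are theirs. Their proof treats each column of the denoiser by two applications of the Convex Gaussian Min-Max Theorem, or CGMT (Thrampoulidis et al., 2014; Akhtiamov et al., 2024). It then solves the stationarity equations of a scalar problem with six nested optimizations, and recombines the columns by a union bound. We know of no other proof. The recent matrix CGMT of Ghane, Malik and Hassibi (2027) concerns a fixed number of columns, whereas the denoiser has $d$.

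The CGMT is designed for estimators that have no closed form. Least squares has one, and older tools suffice. For a single noise level we use the classical calculation of prediction error under Gaussian design (Breiman and Freedman, 1983; Rosset and Tibshirani, 2020). For several noise levels we combine Gaussian integration by parts with the Poincaré inequality, following the method of Pastur (2005).

The weights defined in (3) below are also known. Their regularized version appears in the analysis of Gaussian mixtures by Benaych-Georges and Couillet (2016). Yang et al. (2025) obtained them, using local laws, for least squares on two pooled sources. We use no result from these two papers or from GAH.

## 2 Problem Setting and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

Let $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$ be independent vectors in $\mathbb R^d$. Split the indices into batches $I_1,\dots,I_N$ of sizes $n_1,\dots,n_N$. For $i\in I_t$ put $y_i=x_i+z_i$, with independent noise $z_i\sim\mathcal N(0,\Sigma_t)$. Let $X$ and $Y$ have rows $x_i^T$ and $y_i^T$. The trained denoiser is

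$$W_{\rm lsq}=\arg\min_W\|YW-X\|_F^2=(Y^TY)^{-1}Y^TX. \tag{1}$$

It is tested on a fresh signal $x\sim\mathcal N(0,\Sigma)$ with independent noise $z\sim\mathcal N(0,\Sigma_z)$. Put $C_t=\Sigma+\Sigma_t$ and $C_z=\Sigma+\Sigma_z$. Completing the square, the generalization error is

$$\mathcal E(W):=\mathbb E_{x,z}\|W^T(x+z)-x\|^2=\mathcal E_{\rm Wiener}+\|C_z^{1/2}(W-C_z^{-1}\Sigma)\|_F^2, \tag{2}$$

where $\mathcal E_{\rm Wiener}\ge0$ is the error of the Wiener filter $C_z^{-1}\Sigma$.

> Which deterministic quantity $f$ satisfies $\mathcal E(W_{\rm lsq})/f\to1$, and when does this convergence hold?

We adopt the standing assumptions of GAH.

**Assumptions 1.**

1. $\Sigma$ is invertible.
2. $N$ is fixed, $n_t/d\to\kappa_t>0$ as $d\to\infty$, and $\kappa=\sum_t\kappa_t>1$.

The covariances may depend on $d$ arbitrarily and need not commute. We exclude the trivial case $\Sigma_z=\Sigma_1=\dots=\Sigma_N=0$, in which the error and its prediction both vanish.

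For $a\in(0,\infty)^N$ let $Q(a)=(\sum_tn_ta_tC_t)^{-1}$. By Lemma 8 there is a unique positive vector $\alpha$ with

$$\alpha_t\bigl(1+\operatorname{Tr}[C_tQ(\alpha)]\bigr)=1,\qquad t=1,\dots,N. \tag{3}$$

Multiplying by $n_t$ and summing gives $\sum_tn_t\alpha_t=n-d$. Define

$$\begin{gathered}Q=Q(\alpha),\qquad \bar W=(n-d)Q\Sigma,\qquad B=C_z^{1/2}QC_z^{1/2},\\ \Gamma_t=(I-\bar W)^T\Sigma(I-\bar W)+\bar W^T\Sigma_t\bar W,\qquad \Gamma=\sum_t\Gamma_t.\end{gathered} \tag{4}$$

Thus $\Gamma_t$ is the covariance of the residual $x_i-\bar W^Ty_i$ in batch $t$.

**Our Main Contributions:**

- For $N=1$ we prove the formula of GAH in expectation under Assumptions 1 alone. We also prove it in probability in every case where it is true (Theorem 1).
- For arbitrary $N$ we prove their formula with a rate of convergence, and write it as an $N\times N$ linear system (Theorem 3).
- We show that Assumptions 1 alone do not imply convergence in probability (Examples 6 and 7).

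## 3 Main Results

In each theorem $f$ denotes the predicted error, and

$$\omega:=\|B\|_F\|\Gamma\|_F/f.$$

We begin with one batch.

**Theorem 1.** *Let $N=1$, let Assumptions 1 hold, and put*

$$f=\Bigl(1+\frac{\operatorname{Tr}[C_1^{-1}C_z]}{n-d}\Bigr)\Bigl(\operatorname{Tr}\Sigma-\operatorname{Tr}[C_1^{-1}\Sigma^2]\Bigr)+\operatorname{Tr}\bigl[C_1^{-1}(\Sigma_z-\Sigma_1)C_1^{-1}\Sigma^2\bigr]. \tag{5}$$

*(a) For $n\ge d+2$, the mean $\mathbb E\,\mathcal E(W_{\rm lsq})$ equals (5) with $n-d$ replaced by $n-d-1$. In particular, $\mathbb E\,\mathcal E(W_{\rm lsq})/f\to1$.*

*(b) $\mathcal E(W_{\rm lsq})/f\to1$ in probability if and only if $\omega\to0$.*

If $\Sigma_1=\Sigma_z$, then $B=I/(n-d)$ and $\operatorname{Tr}\Gamma=\mathcal E_{\rm Wiener}\le f$, so $\omega\le\sqrt d/(n-d)$. This gives the following corollary, which GAH state for commuting covariances.

**Corollary 2.** *In the setting of Theorem 1, let $\Sigma_1=\Sigma_z$. Then $\mathbb E\,\mathcal E(W_{\rm lsq})=\frac{n-1}{n-d-1}\mathcal E_{\rm Wiener}$, and $\mathcal E(W_{\rm lsq})/\mathcal E_{\rm Wiener}\to\frac{\kappa}{\kappa-1}$ in probability.*

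We turn to an arbitrary number of batches.

**Theorem 3.** *Let Assumptions 1 hold, and suppose that*

$$\liminf_{d\to\infty}\ \min_t\alpha_t>0. \tag{6}$$

*Let $r\in\mathbb R^N$ be the unique solution of the linear system*

$$r_t=\operatorname{Tr}\Gamma_t+\operatorname{Tr}[C_tV(r)],\qquad V(r):=\sum_sn_s\alpha_s^2r_s\,QC_sQ, \tag{7}$$

*and put*

$$f=\mathcal E(\bar W)+\operatorname{Tr}[C_zV(r)]. \tag{8}$$

*Then*

$$\mathbb E\,\bigl|\mathcal E(W_{\rm lsq})/f-1\bigr|=O(\omega+\sqrt\omega).$$

*In particular, $\mathcal E(W_{\rm lsq})/f\to1$ in $L^1$ and in probability whenever $\omega\to0$.*

Both conditions are automatic in the usual settings.

**Corollary 4.** *Let Assumptions 1 hold, and let $L\ge1$ be independent of $d$. Suppose that one of the following holds:*

*(i) $C\preceq LC'$ for all $C,C'\in\{C_1,\dots,C_N,C_z\}$;*

*(ii) every $\kappa_t>1$, and $L^{-1}\sum_t\Sigma_t\preceq\Sigma_z\preceq L\sum_tC_t$.*

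*Then (6) holds and $\omega=O(d^{-1/2})$, so $\mathcal E(W_{\rm lsq})/f\to1$ in $L^1$.*

Case (i) includes every model in which, after a common rescaling, $\Sigma^{-1}$ and all the covariances have bounded norm. It also includes an arbitrary invertible $\Sigma$ with isotropic noises of fixed positive variances.

**Remark 5.** Appendix C shows that (8) is the multi-batch formula of GAH, once some misprints are corrected. In their variables $\alpha_t=\theta\theta_t/4$, so (6) says that $\theta$ and the $\theta_t$ stay away from zero. GAH assert convergence under Assumptions 1 alone. Section 5 shows that this fails, and that neither (6) nor $\omega\to0$ can be dropped. For $N>1$ we do not claim that these conditions are necessary in each individual model.

## 4 Proof Technique and Sketches

We use three standard facts about Gaussian variables.

**(F1)** If $Y$ has $n\ge d$ independent $\mathcal N(0,C)$ rows with $C\succ0$, then for each fixed $u$ the variable $u^T(Y^TY)^{-1}u$ has the law of $u^TC^{-1}u/\chi^2_{n-d+1}$ (Muirhead, 1982, Section 3.2).

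**(F2)** Let $G$ be an $n\times k$ standard Gaussian matrix. Then $\mathbb P(\|G\|>\sqrt n+\sqrt k+s)\le e^{-s^2/2}$ for $s\ge0$ (Davidson and Szarek, 2001). If $n/k\to\kappa>1$, then $\lambda_{\min}(G^TG/n)\to(1-\kappa^{-1/2})^2$ in probability (Silverstein, 1985).

**(F3)** Let $v\sim\mathcal N(0,K)$, and let $\phi$ be weakly differentiable with $\phi(v),\nabla\phi(v)\in L^2$. Then $\mathbb E[v\,\phi(v)]=K\,\mathbb E\nabla\phi(v)$ (integration by parts), and $\operatorname{Var}\phi(v)\le\|K\|\,\mathbb E\|\nabla\phi(v)\|^2$ (Poincaré inequality).

**Proof of Theorem 1.** Here $Q=C_1^{-1}/(n-d)$, $\bar W=C_1^{-1}\Sigma$ and $\Gamma=\Sigma-\Sigma C_1^{-1}\Sigma$. Since $\mathcal E(\bar W)=\operatorname{Tr}\Gamma+\operatorname{Tr}[\bar W^T(\Sigma_z-\Sigma_1)\bar W]$, formula (5) reads

$$f=\mathcal E(\bar W)+\operatorname{Tr}B\,\operatorname{Tr}\Gamma.$$

The residual $x_i-\bar W^Ty_i$ is uncorrelated with $y_i$, hence independent of it. So we may write $X=Y\bar W+G\Gamma^{1/2}$, with $G$ standard Gaussian and independent of $Y$. By (1),

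$$W_{\rm lsq}=\bar W+(Y^TY)^{-1}Y^TG\,\Gamma^{1/2}.$$

Given $Y$, the matrix $C_z^{1/2}W_{\rm lsq}$ is therefore Gaussian, with mean $C_z^{1/2}\bar W$ and covariance $\Gamma\otimes T$, where $T=C_z^{1/2}(Y^TY)^{-1}C_z^{1/2}$. In an eigenbasis of this covariance, (2) becomes

$$\mathcal E(W_{\rm lsq})=\mathcal E_{\rm Wiener}+\sum_k\bigl(b_k+\sqrt{\lambda_k}\,\xi_k\bigr)^2. \tag{9}$$

Here the $b_k$ and $\lambda_k$ depend only on $Y$, the $\xi_k$ are independent standard normals, and the largest eigenvalue is $\lambda_1=\|T\|\|\Gamma\|$. The conditional mean and variance are

$$\mu=\mathcal E(\bar W)+\operatorname{Tr}T\,\operatorname{Tr}\Gamma,\qquad \sum_k(2\lambda_k^2+4\lambda_kb_k^2)\le4\lambda_1\mu. \tag{10}$$

By (F1), $u^TTu$ has the law of $\rho\,u^TBu$, where $\rho=(n-d)/\chi^2_{n-d+1}$. Since $\mathbb E\rho=\frac{n-d}{n-d-1}$, summing over an orthonormal basis proves (a).

The same summation gives $\mathbb E|\mu-f|\le f\,\mathbb E|\rho-1|=o(f)$. Moreover, with probability tending to one, $\frac12\|B\|\le\|T\|\le c\|B\|$ for a constant $c$. The lower bound follows by taking $u$ to be a top eigenvector of $B$, and the upper bound follows from (F2).

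A positive semidefinite matrix satisfies $\|A\|^2\le\|A\|_F^2\le\|A\|\operatorname{Tr}A$. Together with $\operatorname{Tr}B\operatorname{Tr}\Gamma\le f$, this gives $\omega^2\le\|B\|\|\Gamma\|/f\le\omega$. Hence, with probability tending to one,

$$\omega^2/2\le\lambda_1/f\le c\,\omega. \tag{11}$$

If $\omega\to0$, then (10), (11) and Chebyshev's inequality give $\mathcal E(W_{\rm lsq})/f\to1$.

Suppose instead that $\omega\ge\delta>0$ along a subsequence. Fix $Y$ satisfying (11), and fix all $\xi_k$ with $k\ge2$. By (9), the set of $\xi_1$ for which $|\mathcal E(W_{\rm lsq})-f|\le\epsilon f$ has length at most $2\sqrt{2\epsilon f/\lambda_1}\le4\sqrt\epsilon/\delta$. For $\epsilon=\delta^2/16$ this set has probability less than $1/2$, so convergence fails. ∎

**Sketch of the proof of Theorem 3.** With several batches, no single $\bar W$ makes all the residuals independent of the inputs. We integrate the normal equations by parts instead. The only random coefficients that appear are average leverage scores and the inverse Gram matrix, and the Poincaré inequality lets us replace them by their means. The first-moment identity then becomes (3), and the second-moment identity becomes (7). Appendix A gives the full proof.

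## 5 Examples

Both examples satisfy Assumptions 1, and in both the convergence $\mathcal E(W_{\rm lsq})/f\to1$ fails.

**Example 6 (the condition on $\omega$ is needed).** Take $N=1$, so that (6) holds, and

$$\Sigma=\operatorname{diag}(1,\tfrac1d,\dots,\tfrac1d),\qquad\Sigma_1=I,\qquad\Sigma_z=I+d\,e_2e_2^T.$$

Then $\Gamma=\bar W=\operatorname{diag}(\frac12,\frac1{d+1},\dots,\frac1{d+1})$ and $(n-d)B=I+\frac{d^2}{d+1}e_2e_2^T$. Thus $f$ is bounded, while $\|B\|\|\Gamma\|\to\frac1{2(\kappa-1)}$. So $\omega\not\to0$, and Theorem 1(b) applies.

**Example 7 (condition (6) is needed).** Take $N=2$, $n_1=n_2=d$, $\Sigma=I$, $\Sigma_2=0$ and $\Sigma_1=\Sigma_z=(L^2-1)I$ with $L>1$. Then $\alpha=(1,L)/(1+L)$, $Q=I/(dL)$ and $B=(L/d)I$. By (7),

$$f=r_1\ge\frac{\operatorname{Tr}\Gamma_1}{1-\alpha_2^2}\ge\frac L2\operatorname{Tr}\Gamma_1.$$

Since $\Gamma\preceq2\Gamma_1$ are scalar matrices, $\omega\le4/d$ for every $L$.

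Write the first noisy batch as $X_1+\sqrt{L^2-1}\,G$, and let $L\to\infty$ with $d$ fixed. Then $LW_{\rm lsq}\to G^{-1}X_1$, so almost surely

$$\mathcal E(W_{\rm lsq})\to Z:=d+\|G^{-1}X_1\|_F^2.$$

Multiply $G$ on the right by an orthogonal matrix, depending only on its last $d-1$ rows, to bring it to the form $\left(\begin{smallmatrix}\xi&g^T\\0&G'\end{smallmatrix}\right)$. The row $(\xi,g^T)$ is standard Gaussian and independent of $G'$. Let $x^T$ be the first row of $X_1$, let $X'$ be the remaining rows, and put $T=G'^{-1}X'$. Then

$$Z=Z_0+Z_1/\xi^2,\qquad Z_0=d+\|T\|_F^2,\qquad Z_1=\|x-T^Tg\|^2.$$

Given $T$, the variable $Z_1$ has mean $Z_0$ and second moment at most $3Z_0^2$. By the Paley–Zygmund inequality, $Z_1\ge Z_0/2$ with probability at least $1/12$. On that event, every value of $Z$ with $|\xi|\le\frac12$ is at least twice every value with $|\xi|\ge1$. As $\xi$ is independent of $(Z_0,Z_1)$, no deterministic normalization of $Z$ tends to $1$ in probability. The same holds for $\mathcal E(W_{\rm lsq})$ if $L=L_d$ grows fast enough.

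## 6 Conclusion and Future Directions

The single-batch formula of GAH follows from Gaussian conditioning and the chi-square law. The multi-batch formula follows from the first two moments of the normal equations. It remains to find the exact condition for concentration when $N>1$. The positive semidefinite form of $V(r)$ in (7) may also help in choosing the training noise covariances.

## Appendix A. Proof of Theorem 3

Constants depend only on $N$, the $\kappa_t$ and the lower bound in (6), and $d$ is taken large. For a random variable, $\xi=O(\epsilon)$ means that $\|\xi\|_{L^k}=O(\epsilon)$ for every fixed $k$. We add "in $L^2$" when only $k=2$ is meant. For matrices, $O$ refers to the operator norm and $O_F$ to the Frobenius norm. Put $p_t=n_t/n$ and $\alpha_*=\min_t\alpha_t$.

### A.1 The deterministic equations

The comparison in part (a) below is the standard one for monotone fixed-point equations (Yates, 1995).

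**Lemma 8.** *(a) System (3) has a solution $\alpha\in(0,1)^N$. If $a\in(0,\infty)^N$ satisfies $|a_t(1+\operatorname{Tr}[C_tQ(a)])-1|\le\epsilon$ for all $t$, then $|a_t/\alpha_t-1|\le\epsilon/\alpha_*$ for all $t$. In particular, $\alpha$ is unique.*

*(b) The nonnegative matrix $M_{ts}=n_s\alpha_s^2\operatorname{Tr}[C_tQC_sQ]$ contracts the norm $\max_t\alpha_t|r_t|$ by the factor $1-\alpha_*$. Hence (7) has a unique solution, and $r_t\ge\operatorname{Tr}\Gamma_t$.*

*Proof.* (a) Equations (3) say that $\alpha$ is a critical point of

$$\Phi(a)=\sum_tn_t(a_t-\log a_t)+\log\det\sum_tn_ta_tC_t.$$

Since $\sum_tn_ta_tC_t\succeq(\max_ta_t)\Sigma$, we have

$$\Phi(a)\ge\sum_tn_t\bigl(a_t-(1-\tfrac dn)\log a_t\bigr)+\log\det\Sigma.$$

So $\Phi$ attains its minimum on $(0,\infty)^N$, and a solution exists.

Let $\lambda=a_t/\alpha_t$ be the largest of the $N$ ratios. Then $Q(a)\succeq Q/\lambda$, so

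$$1+\epsilon\ge\lambda\alpha_t+\alpha_t\operatorname{Tr}[C_tQ]=1+(\lambda-1)\alpha_t.$$

For the smallest ratio, the same argument gives $1-\epsilon\le1+(\lambda-1)\alpha_t$.

(b) We have $\alpha_t\sum_sM_{ts}/\alpha_s=\alpha_t\operatorname{Tr}[C_tQ]=1-\alpha_t$. System (7) reads $r=(\operatorname{Tr}\Gamma_t)_t+Mr$, and is solved by the Neumann series. ∎

### A.2 Normalization

Whiten the inputs and the residuals by setting

$$v_i=\begin{pmatrix}(nQ)^{1/2}y_i\\ \Gamma^{-1/2}(x_i-\bar W^Ty_i)\end{pmatrix}\in\mathbb R^{2d},\qquad \Pi=\begin{pmatrix}I&0\\0&0\end{pmatrix}.$$

If $\Gamma$ is singular we use its pseudoinverse; the residuals lie in its range almost surely. Let $K_t$ be the covariance of $v_i$ for $i\in I_t$, and denote $d\times d$ blocks by superscripts. From (3), (4) and the identity $\sum_tn_t\alpha_t(\Sigma-C_t\bar W)=0$, we get

$$\sum_tp_t\alpha_t\Pi K_t=\Pi,\qquad 1+\frac1n\operatorname{Tr}[K_t\Pi]=\frac1{\alpha_t},\qquad\|K_t\|\le\frac1{p_t\alpha_t}+1=O(1). \tag{12}$$

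Put $S_t=\frac1n\sum_{i\in I_t}v_iv_i^T$ and $S=\sum_tS_t$. By (F2), $S_t=O(1)$. Define

$$R=\begin{pmatrix}(S^{11})^{-1}&0\\0&0\end{pmatrix},\qquad\Delta=(S^{11})^{-1}S^{12},\qquad U=\begin{pmatrix}-\Delta\\I\end{pmatrix}.$$

Then

$$\Pi SR=\Pi,\qquad\Pi SU=0,\qquad W_{\rm lsq}=\bar W+(nQ)^{1/2}\Delta\,\Gamma^{1/2}. \tag{13}$$

The middle identity is the system of normal equations.

**Lemma 9.** *$R=O(1)$, and hence $U=O(1)$.*

*Proof.* Let $F=S^{11}$ and $F'=\sum_t\chi_tK_t^{11}$, where the $\chi_t\sim\chi^2_{n_t}/n$ are independent. For each fixed $u$, the variables $u^TFu$ and $u^TF'u$ have the same law. Let $q=\lfloor\frac14\min_tn_t\alpha_t\rfloor$, which is of order $n$ by (6). By Tonelli's theorem, $\mathbb EJ(F)=\mathbb EJ(F')$ for

$$J(A):=(2\pi)^{-d/2}\int_{\mathbb R^d}\|u\|^{2q}e^{-u^TAu/2}\,du=(\det A)^{-1/2}\,\mathbb E_g(g^TA^{-1}g)^q,$$

where $g\sim\mathcal N(0,I_d)$. The last expectation lies between $\|A^{-1}\|^q\,\mathbb Eg_1^{2q}$ and $\|A^{-1}\|^q\,\mathbb E\|g\|^{2q}$. The ratio of these bounds is at most $(d+2q)^q/q!\le e^{d+2q}$.

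By (12), the matrices $P_t=p_t\alpha_tK_t^{11}$ sum to $I$ and have traces $m_t=n_t(1-\alpha_t)$. Also $F'\succeq\sum_t\chi_tP_t$. Therefore

$$\|F'^{-1}\|\le\max_s\chi_s^{-1},\qquad\det F'\ge\prod_t\chi_t^{m_t}.$$

The second bound is the determinant inequality used by Ball (1989). To prove it, apply the weighted AM–GM inequality $\sum_t\chi_t\,e^TP_te\ge\prod_t\chi_t^{e^TP_te}$ to each vector $e$ of an orthonormal eigenbasis of $\sum_t\chi_tP_t$, and multiply. Since $\det F\le\|F\|^d$, we conclude that

$$\mathbb E\bigl[\|F\|^{-d/2}\|F^{-1}\|^q\bigr]\le e^{d+2q}\sum_s\mathbb E\Bigl[\chi_s^{-q}\prod_t\chi_t^{-m_t/2}\Bigr].$$

Each $\chi_t$ appears on the right with an exponent $-b$ such that $n_t-2b\ge2q$. For integers $j<k/2$ we have $\mathbb E(\chi_k^2)^{-j}=\prod_{i=1}^j(k-2i)^{-1}$. Taking $j=\lceil b\rceil$ and using Jensen's inequality gives $\mathbb E\chi_t^{-b}\le(n/(2q-2))^b=e^{O(n)}$.

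Thus $\|F\|^{-d/(2q)}\|F^{-1}\|$ has bounded $L^q$ norm. Since $q\to\infty$, $d/q=O(1)$ and $F=O(1)$, the claim follows. ∎

Below we apply (F3) to polynomials in the $v_i$ and $R$, and to Lipschitz functions of such polynomials. These are locally Lipschitz outside the set $\{\operatorname{rank}Y<d\}$. That set has codimension $n-d+1\ge2$, so almost every coordinate line avoids it. Lemma 9 supplies the required integrability.

### A.3 Differentiating the normal equations

Let $w$ be a fixed linear combination of the columns of $R$ and $U$. The vectors $\Pi Sw$ and $(I-\Pi)w$ do not depend on the data, by (13) and the definitions. Differentiating them along any perturbation of the data gives

$$\dot w=-R\dot Sw. \tag{14}$$

**Variances.** Put $a_t=1-\operatorname{Tr}[S_tR]/n_t$, which is one minus the average leverage score in batch $t$. If $\sum_i\|\dot v_i\|^2=1$, then $\|\dot S_t\|_F\le2\sqrt{\|S_t\|/n}$. By (14), $\dot R$ and $\dot\Delta$ are $O_F(n^{-1/2})$ uniformly over such perturbations, and so $\dot a_t=O(1/n)$. The Poincaré inequality gives

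$$\operatorname{Var}a_t=O(n^{-2}),\qquad\operatorname{Var}\phi(R)=O(1/n),\qquad\operatorname{Var}\phi(\Delta)=O(1/n) \tag{15}$$

for every $\phi$ that is 1-Lipschitz in the Frobenius norm.

**Means.** By (14), the Jacobian of $w$ with respect to $v_i$ is $-\frac1n\bigl[(v_i^Tw)R+Rv_iw^T\bigr]$. Hence

$$\nabla_{v_i}(v_i^Tw)=\bigl(1-\tfrac1nv_i^TRv_i\bigr)w-\tfrac1nRv_iv_i^Tw.$$

Integrate by parts in $\mathbb E[v_i(v_i^Tw)]$ and in $\mathbb E[v_i(v_i^Tw)w^T]$, sum over $i\in I_t$, and divide by $n$. This gives two exact identities:

$$\mathbb E[S_tw]=K_t\,\mathbb E\bigl[p_ta_tw-\tfrac1nRS_tw\bigr], \tag{16}$$

$$\mathbb E[S_t\Omega]=K_t\,\mathbb E\bigl[p_ta_t\Omega-\tfrac1n\operatorname{Tr}[S_t\Omega]\,R-\tfrac1nRS_t\Omega-\tfrac1n\Omega S_tR\bigr], \tag{17}$$

where $\Omega=ww^T$. Identity (17) is linear in $\Omega$. Summing over the columns of $U\Gamma^{1/2}$, we may take $\Omega=U\Gamma U^T$, and we do so from now on.

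### A.4 First moments

Let $\bar a_t=\mathbb Ea_t$. By (15) and (16),

$$\mathbb E[S_tR]=p_t\bar a_tK_t\,\mathbb ER+O(1/n),\qquad\mathbb E[S_tU]=p_t\bar a_tK_t\,\mathbb EU+O(1/n). \tag{18}$$

Take the trace of the first relation and divide by $n_t$:

$$\bar a_t\bigl(1+\tfrac1n\operatorname{Tr}[K_t\,\mathbb ER]\bigr)=1+O(1/n). \tag{19}$$

In particular, $\bar a_t$ is bounded away from zero. So by (12) the matrix

$$D=\sum_tp_t\bar a_tK_t^{11}=Q^{1/2}Q(\bar a)^{-1}Q^{1/2}$$

has a bounded inverse. Multiply the first relation in (18) on the left by $\Pi$ and sum over $t$. By (13), this gives $\mathbb ER^{11}=D^{-1}+O(1/n)$. Substituting into (19),

$$\bar a_t\bigl(1+\operatorname{Tr}[C_tQ(\bar a)]\bigr)=1+O(1/n).$$

Lemma 8(a) now yields $\bar a_t=\alpha_t+O(1/n)$. Hence $D=I+O(1/n)$ and $\mathbb ER=\Pi+O(1/n)$. Combining this with (15), for every deterministic matrix $A$,

$$a_t-\alpha_t=O(1/n)\quad\text{and}\quad\operatorname{Tr}[A(R-\Pi)]=O(\|A\|_F/\sqrt n)\quad\text{in }L^2. \tag{20}$$

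Finally, multiply the second relation in (18) by $\Pi$ and sum over $t$. By (12) and (13),

$$\mathbb E\Delta=O(1/n). \tag{21}$$

### A.5 Second moments

Put $\gamma=\|\Gamma\|_F$, $\ell_t=\mathbb E\operatorname{Tr}[S_t\Omega]$ and $\hat r_t=\operatorname{Tr}[K_t\,\mathbb E\Omega]$. We have $\Omega=O_F(\gamma)$ and $\operatorname{Tr}[S_t\Omega]=O(\gamma\sqrt n)$.

The last two terms of (17) are $O_F(\gamma/n)$. In the first two terms, replacing $a_t$ by $\alpha_t$ and $R$ by $\Pi$ also costs $O_F(\gamma/n)$. To see this, pair the difference with a matrix of unit Frobenius norm, and use (20) and the Cauchy–Schwarz inequality. Thus

$$\mathbb E[S_t\Omega]=K_t\Bigl(p_t\alpha_t\,\mathbb E\Omega-\frac{\ell_t}n\Pi\Bigr)+O_F(\gamma/n). \tag{22}$$

Taking the trace and using (12) gives $\ell_t=p_t\alpha_t^2\hat r_t+O(\gamma/\sqrt n)$. Next, multiply (22) on the left by $\Pi$ and sum over $t$. The left side vanishes by the normal equations, so

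$$\Pi\,\mathbb E\Omega=\frac1n\sum_t\ell_t\,\Pi K_t\Pi+O_F(\gamma/n).$$

The matrix $\Omega$ is symmetric with $\Omega^{22}=\Gamma$, and $\|K_t\|_F=O(\sqrt n)$. Therefore

$$\mathbb E\Omega=\begin{pmatrix}\Lambda(\hat r)&0\\0&\Gamma\end{pmatrix}+O_F(\gamma/n), \tag{23}$$

where

$$\Lambda(r):=\frac1n\sum_tp_t\alpha_t^2r_tK_t^{11}=(nQ)^{-1/2}V(r)(nQ)^{-1/2}.$$

Pairing (23) with $K_t$ gives

$$\hat r_t=\operatorname{Tr}\Gamma_t+\operatorname{Tr}[C_tV(\hat r)]+O(\gamma/\sqrt n).$$

By Lemma 8(b), $\hat r=r+O(\gamma/\sqrt n)$. Then $\Lambda(\hat r)-\Lambda(r)=O_F(\gamma/n)$, so (23) holds with $r$ in place of $\hat r$.

### A.6 End of the proof

Let $E=C_z^{1/2}(nQ)^{1/2}$ and $E_0=C_z^{1/2}(\bar W-C_z^{-1}\Sigma)$. Then $EE^T=nB$ and $\|E_0\|_F^2\le f$. By (2) and (13),

$$\mathcal E(W_{\rm lsq})=\mathcal E_{\rm Wiener}+\|E_0+E\Delta\Gamma^{1/2}\|_F^2. \tag{24}$$

In the Frobenius norm, the map $\Delta\mapsto E\Delta\Gamma^{1/2}$ has Lipschitz constant $\sqrt{n\|B\|\|\Gamma\|}\le\sqrt{n\omega f}$.

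Expand the square in (24). By (21), $\|\mathbb E\Delta\|_F=O(n^{-1/2})$, so the cross term has mean $O(f\sqrt\omega)$. By (23), the quadratic term has mean

$$\operatorname{Tr}[E^TE\,\mathbb E\Omega^{11}]=\operatorname{Tr}[C_zV(r)]+O(\|B\|_F\,\gamma).$$

Since $\|B\|_F\,\gamma=\omega f$, we obtain

$$\mathbb E\,\mathcal E(W_{\rm lsq})=f\bigl(1+O(\omega+\sqrt\omega)\bigr).$$

By (24), $\psi=\sqrt{\mathcal E(W_{\rm lsq})}$ is a $\sqrt{n\omega f}$-Lipschitz function of $\Delta$. So $\operatorname{Var}\psi=O(\omega f)$ by (15). If $\psi'$ is an independent copy of $\psi$, then

$$\mathbb E|\psi^2-\mathbb E\psi^2|\le\mathbb E\bigl[|\psi-\psi'|(\psi+\psi')\bigr]\le3\sqrt{\operatorname{Var}\psi\cdot\mathbb E\psi^2}=f\cdot O(\omega+\sqrt\omega).$$

The last two displays prove Theorem 3. ∎

## Appendix B. Proof of Corollary 4

(i) Recall that $\sum_tn_t\alpha_t=n-d$. For each $C\in\{C_1,\dots,C_N,C_z\}$ it follows that

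$$L^{-1}(n-d)C\preceq Q^{-1}\preceq L(n-d)C.$$

So all eigenvalues of $Q^{1/2}CQ^{1/2}$ are of order $1/n$. This gives (6) by (3), and it gives $\|B\|_F=O(n^{-1/2})$. It also shows that $\operatorname{Tr}[C_zQC_tQ]$ is of order $1/n$. Since $r_t\ge\operatorname{Tr}\Gamma_t$, formula (8) yields $\|\Gamma\|_F\le\operatorname{Tr}\Gamma=O(f)$.

(ii) By (3), $n_t(1-\alpha_t)=\operatorname{Tr}[n_t\alpha_tC_tQ]\le d$. So $\alpha_t\ge1-d/n_t$, and (6) holds. The upper bound on $\Sigma_z$ then gives $\|B\|=O(1/n)$. The lower bound gives $\operatorname{Tr}\Gamma_t\le L\,\mathcal E(\bar W)\le Lf$.

In both cases $\omega=O(n^{-1/2})$. ∎

## Appendix C. Agreement with the Multi-Batch Formula of GAH

This appendix only translates notation; the proofs above do not use it. Write $m=n-d$ and $H=\sum_t\theta_tn_tC_t$.

**The fixed point.** GAH define

$$\theta_t=2-2\theta_t\operatorname{Tr}[H^{-1}\Sigma_t],\qquad\theta=2-4\operatorname{Tr}[H^{-1}\Sigma].$$

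For positive $\theta_t$, these equations imply $\theta\sum_tn_t\theta_t=4m$ and $4/\theta_t=\theta+4\operatorname{Tr}[H^{-1}C_t]$. So $\theta>0$, and $\alpha_t=\theta\theta_t/4$ solves (3) with $Q=4(\theta H)^{-1}$. The inverse substitution is

$$\theta=\frac2{1+\operatorname{Tr}[Q\Sigma]},\qquad\theta_t=\frac{4\alpha_t}\theta.$$

Lemma 8 therefore also proves that their positive fixed point exists and is unique.

**The linear system.** GAH next solve an $(N+2)\times(N+2)$ system for $\mathbf A^{-1}\mathbf b=(\tau^2,\tau_1^2,\dots,\tau_N^2,\tau_\lambda^2)$. Put

$$\tilde V=H^{-1}\Bigl(4\tau^2\Sigma+\sum_t\theta_t^2\tau_t^2\Sigma_t\Bigr)H^{-1}.$$

Their stationarity equations, summed over the columns of the denoiser, are

$$\begin{aligned}\theta^2\tau^2/4&=m\operatorname{Tr}\Sigma-m^2\operatorname{Tr}[Q\Sigma^2],\\ \tau_t^2/n_t&=\operatorname{Tr}\Gamma_t+\operatorname{Tr}[C_t\tilde V],\\ \tau_\lambda^2/(4m^2)&=\operatorname{Tr}[(I-\bar W)^T\Sigma(I-\bar W)]+\operatorname{Tr}[\Sigma\tilde V].\end{aligned} \tag{25}$$

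Their predicted error is

$$\frac{\tau_\lambda^2}{4m^2}+\frac1{\theta^2}\operatorname{Tr}\Bigl[H^{-1}\Sigma_zH^{-1}\Bigl(4\theta^2\tau^2\Sigma+16m^2\Sigma^2+\theta^2\sum_t\theta_t^2\tau_t^2\Sigma_t\Bigr)\Bigr]. \tag{26}$$

Displays (25) and (26) follow the derivation in their appendix. Their final statement departs from that derivation by four misprints:

- The factor $\theta^{-2}$ in (26) is missing.
- The middle entries of $\mathbf b$ lack the term $n_t\operatorname{Tr}\Sigma$.
- Some batch indices are interchanged in the middle rows of $\mathbf A$ and $\mathbf b$.
- In the last row of $\mathbf A$, the coefficient of $\tau_t^2$ has $16m^2$ in place of $4m^2$.

The uncorrected statement fails already for $N=1$ and $\Sigma_1=0$. There $W_{\rm lsq}=I$ has error $\operatorname{Tr}\Sigma_z$, while the printed expression depends on $\Sigma_z$ through $\theta^2\operatorname{Tr}\Sigma_z$, with $\theta=2m/n$.

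We claim that the first two lines of (25) are solved by $\tau_t^2=n_tr_t$ and $4\tau^2=\sum_t\theta_t^2\tau_t^2$. With this choice $\tilde V=V(r)$, so the middle equations are (7). Multiplying (7) by $n_t\alpha_t$, summing, and using (3) gives

$$\sum_tn_t\alpha_t^2r_t=\sum_tn_t\alpha_t\operatorname{Tr}\Gamma_t=m\operatorname{Tr}\Sigma-m^2\operatorname{Tr}[Q\Sigma^2],$$

which is the first equation.

The solution is unique. The first equation determines $\tau^2$. The middle equations are then a fixed-point system for $(\tau_t^2/n_t)_t$, whose matrix lies entrywise between $0$ and the contraction $M$ of Lemma 8(b). The last equation determines $\tau_\lambda^2$.

Finally, since $\bar W=4m(\theta H)^{-1}\Sigma$, the second term of (26) equals $\operatorname{Tr}[\Sigma_z(\bar W\bar W^T+V(r))]$. Adding the last line of (25) gives $\mathcal E(\bar W)+\operatorname{Tr}[C_zV(r)]$, which is (8).
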